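\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\hfill \rule{0.55em}{0.5em}\par\medskip}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\leqst}{\leq_{st}}
\newcommand{\geqst}{\geq_{st}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\maj}{\overset{m}{\succeq}}

\begin{document}

\title{A Short Proof of the Stochastic Ordering of Systems with a Common Copula and Ordered Marginals}
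\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arab, Hadjikyriakou and Oliveira proved that the lifetime of an $(n-k)$-out-of-$n$ system is stochastically monotone in the parameters of its components, when the marginals are monotone and differentiable in the parameter and are joined by a fixed, sufficiently smooth, Archimedean copula. We prove this theorem in a few lines, for any fixed copula and without differentiability. The probability of failure by a given time is the copula measure of a union of boxes, and these boxes grow with the marginal failure probabilities. The general statement is also a consequence of the classical quantile coupling; our argument needs neither quantile functions nor a coupling of the lifetimes.

We also give elementary proofs of the companion theorems for parallel and series systems. Finally, for a common Archimedean copula or survival copula, and under a concavity condition on the marginals, we compare all order statistics when the parameters are ordered by majorization.
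\end{abstract}

\section{Introduction}

The reliability of a device depends on the quality of its components, on the way they are assembled and on the dependence between their lifetimes. When the last two are kept fixed, better components should produce a better device. For parallel, series and $(n-k)$-out-of-$n$ systems this is a statement about order statistics, and its natural language is the usual stochastic order, for which we refer to \cite{SS2007}.

For independent components, comparisons between heterogeneous systems go back at least to \cite{PP1971}, who ordered all the order statistics of proportional hazard rate (PHR) samples by majorization of the parameters. Under Archimedean dependence, extreme and second order statistics were studied by \cite{LF2015}, \cite{FLL2016} and \cite{Lv2024}, among others, and general order statistics by \cite{RA2014}.

\cite{AHO2026} consider marginals $T(\alpha_i,F)$ obtained by transforming a baseline distribution $F$. Their Theorem~3.16, which we regard as the main one, states that if $T$ is monotone in its parameter and the Archimedean copula is fixed, then $X_{n-k:n}$ is stochastically monotone in each $\alpha_i$. It assumes that $T$ and the inverse generator are differentiable and that the generator is $d$-monotone for some $d\geq k+3$. The proof goes through five preparatory results: the distribution function is expanded as an alternating sum, which is differentiated, regrouped into iterated differences and written in terms of multiple integrals of known sign.

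Two shorter routes can be found in the literature. The first represents the distribution function of a coherent system as an increasing distortion of the marginals; see \cite{NASS2016} and Remark~2.3 in \cite{Torrado2026a}. The theorem is immediate once the monotonicity of the distortion is granted, but that monotonicity is the whole content of the theorem. The second, which is the simplest complete proof we know of, is the quantile coupling of vectors with a common copula; see \cite{Scarsini1988}, \cite{MS2001} and Theorem~6.B.14 in \cite{SS2007}. There one introduces the generalised inverses $F_i^{-1}$ of the marginals and a vector $(U_i)$ distributed according to the copula. One then checks that $(F_i^{-1}(U_i))$ has the required law on $\mathbb{R}^n$, that ordered marginals have ordered inverses, and that order statistics are increasing functions of the sample.

In this paper we fix a time $x$ and look only at the $n$ events $\{X_i\leq x\}$. Inclusion--exclusion allows us to replace them by the events $\{U_i\leq F_i(x)\}$, and the theorem becomes an inclusion between two sets. The complete proof consists of Proposition~\ref{prop:rep} and Theorem~\ref{thm:main}. It uses none of the lemmas of Section~\ref{sec:prelim}, and it is valid for any common copula and any monotone $T$, continuous or not. The general statement is not new, and the argument owes something to both routes above: it identifies the distortion as a probability, and it retains from the coupling the vector $(U_i)$, while dispensing with the inverses and the three verifications. The saving is large with respect to \cite{AHO2026}, and modest with respect to the coupling, which is already short. For identical continuous marginals, the survival form of our representation is used in \cite{Torrado2026b}, where it comes from the probability integral transform.

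To cover all five comparison theorems of \cite{AHO2026}, we include short proofs of their results for parallel and series systems. We also use the representation to compare every order statistic under majorization, assuming a common Archimedean copula or survival copula and a concavity condition. The last section specialises the results to three transformation models.

\section{Notation and preliminary results}
\label{sec:prelim}

Throughout, $n\geq2$ and monotonicity is understood in the weak sense. We write $F_X$ for the distribution function of $X$, $\Fbar_X=1-F_X$, and $X_{1:n}\leq\cdots\leq X_{n:n}$ for the order statistics of $\mathbf{X}=(X_1,\ldots,X_n)$.

\begin{definition}
The relation $X\leqst Y$ means that $F_X(x)\geq F_Y(x)$ for all $x\in\mathbb{R}$.
\end{definition}

\subsection{Copula representations}

A copula $C$ is the joint distribution function of a vector $(U_1,\ldots,U_n)$ whose coordinates are uniform on $[0,1]$. The vector $\mathbf{X}$ has copula $C$ if, for all real $x_1,\ldots,x_n$,
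\begin{equation}
\label{eq:cop}
\PP(X_i\leq x_i\text{ for all }i)=C\bigl(F_{X_1}(x_1),\ldots,F_{X_n}(x_n)\bigr)=\PP\bigl(U_i\leq F_{X_i}(x_i)\text{ for all }i\bigr).
\end{equation}
It has survival copula $C$ if (\ref{eq:cop}) holds with $X_i>x_i$ and $\Fbar_{X_i}$ in place of $X_i\leq x_i$ and $F_{X_i}$. Nothing else from this section is needed for the main theorem.

\begin{definition}
Let $\psi:[0,\infty]\to[0,1]$ be continuous, decreasing, and strictly decreasing where it is positive, with $\psi(0)=1$ and $\psi(\infty)=0$. Put $\phi(u)=\inf\{t:\psi(t)\leq u\}$. When
$$
C_\psi(u_1,\ldots,u_n)=\psi\bigl(\phi(u_1)+\cdots+\phi(u_n)\bigr)
$$
is a copula, it is called the Archimedean copula generated by $\psi$.
\end{definition}
The function $\phi$ is decreasing, $\psi(\phi(u))=u$ and $\phi(\psi(t))=\min\{t,\phi(0)\}$. The next comparison is well known, and we include its proof.

\begin{lemma}[\cite{LF2015}, Lemma~A.1]
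\label{lem:cop}
If $f=\phi_2\circ\psi_1$ is super-additive, that is, $f(s+t)\geq f(s)+f(t)$ for $s,t\geq0$, then $C_{\psi_1}\leq C_{\psi_2}$.
\end{lemma}
\begin{proof}
Both copulas vanish if some $u_i=0$. Otherwise, super-additivity at the points $\phi_1(u_i)$ gives $\phi_2(C_{\psi_1}(\mathbf{u}))\geq\sum_i\phi_2(u_i)$, and we apply the decreasing function $\psi_2$.
\end{proof}

\subsection{Majorization}

\begin{definition}
For $\balpha,\bbeta\in\mathbb{R}^n$, we write $\balpha\maj\bbeta$ if, after both vectors are arranged increasingly,
\begin{equation}
\label{eq:maj}
\alpha_1+\cdots+\alpha_\ell\leq\beta_1+\cdots+\beta_\ell,\quad \ell=1,\ldots,n,\quad\text{with equality for }\ell=n.
\end{equation}
A transfer replaces two coordinates $a\leq b$ of a vector by $a',b'\in[a,b]$ such that $a'+b'=a+b$.
\end{definition}

We allow convex and concave functions to take values in $[0,\infty]$, the defining inequality being required for weights in $(0,1)$. The following facts are classical; see \cite{MOA2011}, Lemma~2.B.1 and Proposition~3.C.1.

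\begin{lemma}
\label{lem:maj}
Let $A$ be an interval and let $\balpha,\bbeta\in A^n$ satisfy $\balpha\maj\bbeta$. Then finitely many transfers lead from $\balpha$ to $\bbeta$. Moreover, $\sum_ig(\alpha_i)\geq\sum_ig(\beta_i)$ for convex $g:A\to[0,\infty]$, and the opposite inequality holds for concave $g$.
\end{lemma}
\begin{proof}
Exchanging two coordinates is a transfer, so we may assume that $\bbeta$ is increasing and (\ref{eq:maj}) holds. If $\balpha\neq\bbeta$, let $j$ be the first index with $\alpha_j>\beta_j$. By (\ref{eq:maj}), some $i<j$ has $\alpha_i<\beta_i$. Move the amount $\min\{\beta_i-\alpha_i,\alpha_j-\beta_j\}$ from $\alpha_j$ to $\alpha_i$. This is a transfer, because $\beta_i\leq\beta_j$. It preserves (\ref{eq:maj}) and lowers the number of coordinates where the vectors differ, so repeating it leads to $\bbeta$.

In any transfer, $a'=\lambda a+(1-\lambda)b$ and $b'=(1-\lambda)a+\lambda b$ for some $\lambda\in[0,1]$. Hence $g(a')+g(b')\leq g(a)+g(b)$ for convex $g$, with the opposite inequality for concave $g$.
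\end{proof}

\section{Stochastic dominance between systems}
\label{sec:general}

Fix a baseline distribution function $F$ and a set $A\subset\mathbb{R}$. For each $a\in A$, let $T(a,F)$ be a distribution function, and put $\Tbar=1-T$. We call $T$ increasing (decreasing) if $a\mapsto T(a,F)(x)$ is increasing (decreasing) for every $x$. In the same way, convexity or concavity of $\phi\circ T$ or $\phi\circ\Tbar$ refers to the variable $a$, for every fixed $x$. Given $\balpha,\bbeta\in A^n$, the vectors $\mathbf{X}(\balpha)$ and $\mathbf{Y}(\bbeta)$ have marginals $T(\alpha_i,F)$ and $T(\beta_i,F)$, respectively. Their dependence is specified in each statement.

\subsection{Parallel systems}

For parallel systems, it suffices to compare the sums appearing inside the generator. This reduction is also used in Proposition~3.3 of \cite{Torrado2026a}.

\begin{theorem}
\label{thm:parallel}
Let $\mathbf{X}(\balpha)$ and $\mathbf{Y}(\bbeta)$ have copulas $C_{\psi_1}$ and $C_{\psi_2}$, with $\phi_2\circ\psi_1$ super-additive. Then $X_{n:n}(\balpha)\geqst Y_{n:n}(\bbeta)$ under either of the following conditions:
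\begin{enumerate}
\item $T(\alpha_i,F)\leq T(\beta_i,F)$ for every $i$;
\item $A$ is an interval, $\phi_2\circ T$ is convex and $\balpha\maj\bbeta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x$ and put $p_i=T(\alpha_i,F)(x)$ and $q_i=T(\beta_i,F)(x)$. We have $\sum_i\phi_2(p_i)\geq\sum_i\phi_2(q_i)$, term by term in the first case and by Lemma~\ref{lem:maj} in the second. Together with Lemma~\ref{lem:cop}, this gives $\PP(X_{n:n}\leq x)=C_{\psi_1}(\mathbf{p})\leq C_{\psi_2}(\mathbf{p})\leq C_{\psi_2}(\mathbf{q})=\PP(Y_{n:n}\leq x)$.
\end{proof}

\subsection{Series systems}

Here the Archimedean assumption concerns the survival copulas, as in formula (6) of \cite{AHO2026}.

\begin{theorem}
\label{thm:series}
Let $\mathbf{X}(\balpha)$ and $\mathbf{Y}(\bbeta)$ have survival copulas $C_{\psi_1}$ and $C_{\psi_2}$, with $\phi_2\circ\psi_1$ super-additive. Then $X_{1:n}(\balpha)\leqst Y_{1:n}(\bbeta)$ under either of the following conditions:
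\begin{enumerate}
\item $T(\alpha_i,F)\geq T(\beta_i,F)$ for every $i$;
\item $A$ is an interval, $\phi_1\circ\Tbar$ is concave and $\bbeta\maj\balpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x$ and put $p_i=\Tbar(\alpha_i,F)(x)$ and $q_i=\Tbar(\beta_i,F)(x)$. Now $\sum_i\phi_1(p_i)\geq\sum_i\phi_1(q_i)$, again term by term or by Lemma~\ref{lem:maj}. Thus, by Lemma~\ref{lem:cop}, $\PP(X_{1:n}>x)=C_{\psi_1}(\mathbf{p})\leq C_{\psi_1}(\mathbf{q})\leq C_{\psi_2}(\mathbf{q})=\PP(Y_{1:n}>x)$.
\end{proof}

\begin{remark}
The first conditions give Theorems~3.1 and 3.7 of \cite{AHO2026}, whose second assertions follow on exchanging the two systems. The second conditions give their Theorems~3.3 and 3.8, where the parameter set is tacitly an interval. Indeed, the functions $V$ and $\overline{V}$, assumed there to be increasing and decreasing, are the derivatives of $\phi_2\circ T$ and $\phi_1\circ\Tbar$ with respect to the parameter.
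\end{remark}

\subsection{$(n-k)$-out-of-$n$ systems}

We treat $X_{r:n}$ for every $1\leq r\leq n$. This includes $X_{n-k:n}$, the variable studied by \cite{AHO2026}, and $X_{k+1:n}$, the first time at which fewer than $n-k$ components work. Given a copula $C$ and a vector $(U_1,\ldots,U_n)$ with distribution function $C$, put
\begin{equation}
\label{eq:D}
D_r(p_1,\ldots,p_n)=\PP\bigl(U_i\leq p_i\text{ for at least $r$ indices }i\bigr).
\end{equation}

\begin{proposition}
\label{prop:rep}
If $\mathbf{X}$ has copula $C$, then $\PP(X_{r:n}\leq x)=D_r\bigl(F_{X_1}(x),\ldots,F_{X_n}(x)\bigr)$ for every $x\in\mathbb{R}$.
\end{proposition}
\begin{proof}
Put $B_i=\{X_i\leq x\}$ and $E_i=\{U_i\leq F_{X_i}(x)\}$, and let $I\subset\{1,\ldots,n\}$. Taking $x_i=x$ for $i\in I$ and letting $x_i\to+\infty$ for $i\notin I$ in (\ref{eq:cop}), we get $\PP(\bigcap_{i\in I}B_i)=\PP(\bigcap_{i\in I}E_i)$. Therefore
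$$
\PP(X_{r:n}\leq x)=\PP\Biggl(\,\bigcup_{|I|=r}\,\bigcap_{i\in I}B_i\Biggr)
=\PP\Biggl(\,\bigcup_{|I|=r}\,\bigcap_{i\in I}E_i\Biggr)=D_r\bigl(F_{X_1}(x),\ldots,F_{X_n}(x)\bigr),
$$
since the inclusion--exclusion expansions of the two unions agree term by term.
\end{proof}

The main theorem follows at once.

\begin{theorem}
\label{thm:main}
Assume that the vectors $\mathbf{X}(\balpha)$, $\balpha\in A^n$, have a common copula, and let $1\leq r\leq n$. If $T$ is increasing (decreasing), then, for every $x\in\mathbb{R}$, the map $\balpha\mapsto\PP(X_{r:n}(\balpha)\leq x)$ is increasing (decreasing) in each coordinate. Thus, when $\alpha_i\leq\beta_i$ for every $i$,
\begin{enumerate}
\item $X_{r:n}(\balpha)\geqst X_{r:n}(\bbeta)$ if $T$ is increasing;
\item $X_{r:n}(\balpha)\leqst X_{r:n}(\bbeta)$ if $T$ is decreasing.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:rep}, $\PP(X_{r:n}(\balpha)\leq x)$ is the probability in (\ref{eq:D}) with $p_i=T(\alpha_i,F)(x)$. Raising the $p_i$ can only enlarge the event in (\ref{eq:D}).
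\end{proof}

Taking an Archimedean copula and $r=n-k$, we obtain Theorem~3.16 of \cite{AHO2026}, without the differentiability assumptions and without the condition $d\geq k+3$.

\begin{remark}
\label{rem:surv}
If $C$ is the survival copula of $\mathbf{X}$, the proof of Proposition~\ref{prop:rep} applies to $B_i=\{X_i>x\}$ and $E_i=\{U_i\leq\Fbar_{X_i}(x)\}$, now letting $x_i\to-\infty$. As $X_{r:n}>x$ exactly when at least $n-r+1$ of these $B_i$ occur,
\begin{equation}
\label{eq:surv}
\PP(X_{r:n}>x)=D_{n-r+1}\bigl(\Fbar_{X_1}(x),\ldots,\Fbar_{X_n}(x)\bigr).
\end{equation}
\end{remark}

We turn to majorization. Example~3.17 of \cite{AHO2026} shows that it cannot simply replace the coordinatewise order in Theorem~\ref{thm:main}. However, for a common Archimedean survival copula, the concavity assumed for series systems is enough for every $r$, and there is a dual statement for a common Archimedean copula. The independent case of the next lemma is due to \cite{PP1971}, and isolating two components is the usual device in that setting.

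\begin{lemma}
\label{lem:spread}
Let $C=C_\psi$ and $H_r(t_1,\ldots,t_n)=D_r(\psi(t_1),\ldots,\psi(t_n))$, for $t_i\in[0,\infty]$. Then $H_r$ is symmetric and decreasing in each coordinate and, for $s,u,v\in[0,\infty]$,
\begin{equation}
\label{eq:spread}
H_r(s,s+u+v,t_3,\ldots,t_n)\geq H_r(s+u,s+v,t_3,\ldots,t_n).
\end{equation}
\end{lemma}
\begin{proof}
Symmetry is inherited from $C_\psi$, and monotonicity is clear from (\ref{eq:D}). The events $E_i(t)=\{U_i\leq\psi(t)\}$ satisfy $\PP(\bigcap_{i\in I}E_i(t_i))=\psi(\sum_{i\in I}t_i)$; if some $t_i\geq\phi(0)$ with $i\in I$, both sides vanish. Fix $t_3,\ldots,t_n$ and let $M$ count how many of $E_3(t_3),\ldots,E_n(t_n)$ occur. For each integer $m$, the indicator of $\{M=m\}$ is a polynomial in the indicators of these events. Hence
$$
\PP\bigl(E_1(t_1)\cap E_2(t_2)\cap\{M=m\}\bigr)=G_m(t_1+t_2)
$$
for some function $G_m$. Since $E_1(0)$ and $E_2(0)$ have probability one, splitting according to the value of $M$ gives
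$$
H_r(t_1,\ldots,t_n)=\PP(M\geq r)+G_{r-1}(t_1)+G_{r-1}(t_2)-G_{r-1}(t_1+t_2)+G_{r-2}(t_1+t_2).
$$
The sum $t_1+t_2$ is the same on both sides of (\ref{eq:spread}), so their difference equals
\begin{align*}
&G_{r-1}(s)-G_{r-1}(s+u)-G_{r-1}(s+v)+G_{r-1}(s+u+v)\\
&\qquad=\mathbb{E}\Bigl[\bigl(\one_{E_1(s)}-\one_{E_1(s+u)}\bigr)\bigl(1-\one_{E_2(v)}\bigr)\one_{\{M=r-1\}}\Bigr],
\end{align*}
which is nonnegative because $E_1(s+u)\subset E_1(s)$.
\end{proof}

\begin{theorem}
\label{thm:maj}
Let $A$ be an interval, $\balpha\maj\bbeta$ and $1\leq r\leq n$.
\begin{enumerate}
\item If $\mathbf{X}(\balpha)$ and $\mathbf{X}(\bbeta)$ have the same copula $C_\psi$ and $\phi\circ T$ is concave, then $X_{r:n}(\balpha)\leqst X_{r:n}(\bbeta)$.
\item If they have the same survival copula $C_\psi$ and $\phi\circ\Tbar$ is concave, then $X_{r:n}(\balpha)\geqst X_{r:n}(\bbeta)$.
\end{enumerate}
\end{theorem}
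\begin{proof}
For the first assertion, fix $x$ and put $g(a)=\phi(T(a,F)(x))$. By Proposition~\ref{prop:rep},
$$
\PP(X_{r:n}(\balpha)\leq x)=H_r(g(\alpha_1),\ldots,g(\alpha_n)).
$$
By Lemma~\ref{lem:maj}, it suffices to show that a transfer from $(a,b)$ to $(a',b')$ does not increase this quantity. Let $s=\min\{g(a),g(b)\}$. Concavity gives $g(a')=s+u$ and $g(b')=s+v$ with $u,v\geq0$. It also gives $g(a)+g(b)\leq g(a')+g(b')$, whence $\max\{g(a),g(b)\}\leq s+u+v$. Omitting the unchanged coordinates, Lemma~\ref{lem:spread} yields
$$
H_r(g(a),g(b))\geq H_r(s,s+u+v)\geq H_r(s+u,s+v)=H_r(g(a'),g(b')).
$$
For the second assertion, use (\ref{eq:surv}) and repeat the argument with $\Tbar$ and $H_{n-r+1}$.
\end{proof}

In Example~3.17 of \cite{AHO2026}, the function $g(a)=(e^{ax}-1)^{-1}$ is strictly convex, so there is no conflict with this result. Theorem~\ref{thm:maj} is related to the comparisons in \cite{RA2014}, \cite{FLL2016} and \cite{Lv2024}. We include it for its short proof and make no claim of priority for the statement.

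\section{Comparisons for some transformation models}

We apply the results to the three models of \cite{AHO2026}, with $A=(0,\infty)$ and $1\leq r\leq n$. The first assertions below extend their Propositions~4.5, 4.9 and 4.16 to any common copula. When $F(x)\in\{0,1\}$, each of the transformations is constant in the parameter, so concavity need only be checked for $0<F(x)<1$.

\subsection{The PHR model}

Let $T_e(a,F)=1-\Fbar^a$, which is increasing in $a$.

\begin{proposition}
\label{prop:phr}
Let the marginals of $\mathbf{X}(\balpha)$ and $\mathbf{X}(\bbeta)$ be given by $T_e$. Then $X_{r:n}(\balpha)\geqst X_{r:n}(\bbeta)$ in each of the following cases:
\begin{enumerate}
\item the vectors share a copula and $\alpha_i\leq\beta_i$ for every $i$;
\item they share a survival copula $C_\psi$ with $\psi$ log-concave, and $\balpha\maj\bbeta$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first case is Theorem~\ref{thm:main}. In the second, $y\mapsto\phi(e^{-y})$ is concave, being the inverse of the convex and strictly increasing function $-\log\psi$ on $[0,\phi(0))$. Taking $y=-a\log\Fbar(x)$ shows that $\phi\circ\Tbar_e$ is concave, so Theorem~\ref{thm:maj} applies.
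\end{proof}

\begin{example}
Log-concavity cannot be omitted. Take the Clayton survival copula generated by $\psi(t)=(1+t)^{-1}$, with $\balpha=(1,3)$ and $\bbeta=(2,2)$. At a point where $\Fbar(x)=1/2$,
$$
\PP(X_{1:2}(\balpha)>x)=\psi(1+7)=\tfrac19<\tfrac17=\psi(3+3)=\PP(X_{1:2}(\bbeta)>x).
$$
This also shows that the Clayton case of Proposition~4.4 in \cite{AHO2026} does not hold in the direction stated there. Their Theorem~3.8 is not affected.
\end{example}

\subsection{The PRHR model}

The proportional reversed hazard rate (PRHR) model is $T_c(a,F)=F^a$, which is decreasing in $a$.

\begin{proposition}
Let the marginals of $\mathbf{X}(\balpha)$ and $\mathbf{X}(\bbeta)$ be given by $T_c$. Then $X_{r:n}(\balpha)\leqst X_{r:n}(\bbeta)$ in each of the following cases:
\begin{enumerate}
\item the vectors share a copula and $\alpha_i\leq\beta_i$ for every $i$;
\item they share a copula $C_\psi$ with $\psi$ log-concave, and $\balpha\maj\bbeta$.
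\end{enumerate}
\end{proposition}
\begin{proof}
Apply Theorems~\ref{thm:main} and \ref{thm:maj}. The concavity of $\phi\circ T_c$ follows as in Proposition~\ref{prop:phr}, with $y=-a\log F(x)$.
\end{proof}

\subsection{The odds-Marshall-Olkin model}

For a fixed $\theta>0$, let $T_o(a,F)=aF^\theta/(aF^\theta+\Fbar^\theta)$, which is increasing in $a$.

\begin{proposition}
Let the marginals of $\mathbf{X}(\balpha)$ and $\mathbf{X}(\bbeta)$ be given by $T_o$. Then $X_{r:n}(\balpha)\geqst X_{r:n}(\bbeta)$ in each of the following cases:
\begin{enumerate}
\item the vectors share a copula and $\alpha_i\leq\beta_i$ for every $i$;
\item they share the Clayton survival copula generated by $\psi(t)=(1+\gamma t)^{-1/\gamma}$, with $0<\gamma\leq1$, and $\balpha\maj\bbeta$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first case is Theorem~\ref{thm:main}. In the second, writing $c=(F(x)/\Fbar(x))^\theta$, we have $\phi(\Tbar_o(a,F)(x))=\bigl((1+ca)^\gamma-1\bigr)/\gamma$. This is concave in $a$, so Theorem~\ref{thm:maj} applies.
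\end{proof}

\end{document}
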